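\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newcommand\EE{\mathbb E}
\newcommand\lE{\mathcal E}
\newcommand\cL{\mathcal L}
\newcommand\hL{\widehat L}
\newcommand\MA{\mathsf{MA}}
\newcommand\QCMA{\mathsf{QCMA}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Convergence of variational Monte Carlo simulation without mixing of the Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence theorems for variational Monte Carlo (VMC) assume exact Born samples or a rapidly mixing Markov chain. Neither can be guaranteed for a general neural network wave function. We give guarantees that need neither. If the chain proposes the moves that the Hamiltonian makes, then polynomially many Metropolis steps produce an energy that obeys the variational principle up to a prescribed error, whatever the signs, nodes and mixing time. This includes electrons with Coulomb interaction. The reason is that an unmixed chain samples exactly from a different quantum state and measures the energy of that state correctly. For smooth Ans\"atze we give a VMC algorithm that reaches an approximate stationary point of this energy in polynomial total time. We also deduce that the local Hamiltonian problem is $\MA$-complete when some low-energy state has efficiently computable amplitudes, and show that a related conjecture of Jiang fails unless $\MA=\QCMA$.
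\end{abstract}
\maketitle

\section{Introduction}

The energy of any trial wave function is an upper bound on the ground-state energy $E_0$. This \emph{variational principle} allows approximate solutions of the Schr\"odinger equation to be ranked when the exact answer is unknown. \emph{Variational Monte Carlo} (VMC) \cite{Foulkes} lowers the energy of a parameterized wave function $\psi_\theta$ by stochastic gradient steps. With neural networks as wave functions \cite{CT,Pfau} it is among the most accurate methods for correlated electrons and spins.

The energy in VMC is an average along a Markov chain whose stationary law is the Born distribution $|\psi_\theta|^2/\|\psi_\theta\|^2$. Abrahamsen, Ding, Goldshlager and Lin \cite{ADGL} prove convergence to a stationary point under the assumption that the chain returns exact independent samples. A trained network, however, may place most of its weight in a region that the chain will not find in polynomial time. No better sampler can repair this in general, because the conclusion of \cite{ADGL} is NP-hard to attain (Proposition~\ref{prop:hard}). It is then unclear what the algorithm converges to, and even whether the reported energy bounds $E_0$.

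We answer both questions with no assumption on mixing. The structural requirement is that the chain proposes every move that the Hamiltonian makes. We first prove that the average local energy along a polynomially long trajectory is, with high probability, at least $E_0-\epsilon$ (Theorem~\ref{thm:var} and, for molecules, Corollary~\ref{cor:coulomb}). We then identify what is being measured. The chain defines a \emph{sampled state} $\Psi_\theta$, which may be nearly orthogonal to $\psi_\theta$, and the estimators built from $\psi_\theta$ give the energy and local observables of $\Psi_\theta$ (Theorem~\ref{thm:state}). For smooth Ans\"atze this identification also holds for gradients. We obtain the conclusion of \cite{ADGL} for the family $\Psi_\theta$, with a polynomial bound on the total number of Markov steps (Theorem~\ref{thm:conv}).

It follows that any low-energy neural network wave function yields an upper bound on $E_0$ that can be checked in classical randomized polynomial time, even if its Born distribution cannot be sampled (Theorem~\ref{thm:MA}).

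\subsection{Related works}

Li, Chen, Chen and Wen \cite{LCCW} prove convergence of VMC with Markov chain samples, with bounds that depend on the spectral gap of the chain. Later work treats the heavy tails caused by nodes \cite{GN} and natural gradient optimizers \cite{GHL,WL}. Efficient sampling is known in special situations, such as a gapped Hamiltonian with access to the exact ground state \cite{BCGL}. We know of no earlier polynomial-time guarantee for VMC that allows the chain to be exponentially slow.

\subsubsection{Slow chains and projector Monte Carlo}

Entropy dissipation drives any reversible chain to a distribution with a small Dirichlet form. We take this idea from the work on non-log-concave sampling \cite{BCESZ} and locally stationary distributions \cite{LMRRW}. Our key inequality, Lemma~\ref{lem:key}, is a form of the ground-state transformation. For continuous-time chains tailored to the Hamiltonian, related inequalities underlie the lattice fixed-node bound \cite{tenHaaf}, Feynman--Kac reweighting \cite{CC}, and the control formulation of problems without a sign problem \cite{BGL}. Here we treat the ordinary Metropolis chain with arbitrary phases and amplitude ratios, and the estimate is two-sided. The tilted transition operator \cite{Lezaud}, the likelihood-ratio gradient \cite{Glynn} and the descent argument \cite{GL,ADGL} are standard.

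\subsubsection{Classical witnesses for ground-state energies}

A state with both amplitude queries and exact sampling is a classical witness for its energy \cite{GLG}. Jiang \cite{Jiang} removed sampling access when the amplitudes are those of an \emph{exact} ground state; see also \cite{WaiteLin}. That verifier tests the eigenvalue equation along a fixed-node chain, so it does not accept a variational approximation. Jiang asks which approximate descriptions suffice and proposes one in \cite[Conjecture 1]{Jiang}. We show that low energy alone suffices, and that the proposed description does not unless $\MA=\QCMA$.

\section{Variational Monte Carlo}

Let $\Omega$ be a finite set with counting measure or a Euclidean space with Lebesgue measure. Wave functions may be complex. The energy and Born density of $\psi\in L^2(\Omega)$ are
\[
\cL(\psi)=\frac{\langle\psi,H\psi\rangle}{\|\psi\|^2},\qquad p(x)=\frac{|\psi(x)|^2}{\|\psi\|^2}.
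\]
We write $E_0=\inf\cL$ and $L(\theta)=\cL(\psi_\theta)$.

Let $q(x,dy)$ be a Markov kernel such that the measure $dx\,q(x,dy)$ is symmetric, and put $r(x,y)=\psi(y)/\psi(x)$. The chain $P$ proposes $y\sim q(x,\cdot)$ and accepts with probability
\[
\alpha=\min(1,|r|^2)\ \text{ (Metropolis)}\qquad\text{or}\qquad \alpha=\frac{|r|^2}{1+|r|^2}\ \text{ (Barker)}.
\]
Either rule is allowed unless we say otherwise. The trajectory $X_0,X_1,\dots$ starts from a law $\nu$ that has a density with respect to $p$.

We call $H$ \emph{compatible} with $q$ if, for a bounded real $V$ and some $J>0$,
\begin{equation}\label{eq:H}
\begin{gathered}
(H\psi)(x)=V(x)\psi(x)+\int a(x,y)\psi(y)\,q(x,dy),\\
a(y,x)=\overline{a(x,y)},\qquad |a|\le J.
\end{gathered}
\end{equation}
We assume this throughout, except for the Coulomb Hamiltonian, which we reduce to this form. On a finite space it says that $|H_{xy}|\le Jq(x,y)$ for $x\ne y$. For example, if $H$ is a sum of $N$ terms of norm at most one, each acting on $k$ qubits, we may pick a random term and propose random values for its qubits. Then $J=2^kN$.

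Fix $R\ge2$. We use the \emph{local energy}
\begin{equation}\label{eq:local}
\begin{gathered}
\lE(x)=V(x)+\re\int a(x,y)\,[r(x,y)]\,q(x,dy),\\
[r]=\begin{cases}2r,&|r|<1/R,\\ r,&1/R\le|r|\le R,\\ 0,&|r|>R.\end{cases}
\end{gathered}
\end{equation}
A pair of configurations with an extreme ratio is thus counted twice from its likelier end and not at all from the other. We have $|\lE|\le B:=\|V\|_\infty+JR$, and Lemma~\ref{lem:key} shows that $\EE_p\lE=\cL(\psi)$ exactly. We say that $\psi$ has \emph{bounded ratios} if it does not vanish and $1/R\le|r|\le R$ for every proposal. In that case $\lE$ is the usual local energy $\re(H\psi/\psi)$.

Without a sampling oracle, stationarity of $L$ is out of reach.

\begin{proposition}\label{prop:hard}
For some constant $\epsilon>0$ it is NP-hard to find $\theta$ with $|\nabla L(\theta)|\le\epsilon$. This holds for one-parameter Jastrow wave functions on $N+1$ qubits that satisfy Condition~\ref{cond} below with $R,C=O(1)$ and $B,\Lambda=O(N)$.
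\end{proposition}

The proof is in \ref{app:complexity}.

\section{The sampled state}

Fix $T\ge1$ and stop the chain at an independent time $\tau$, geometric on $\{0,1,\dots\}$ with mean $T$. Let $\mu$ be the density of $X_\tau$. The \emph{sampled state} is the unit vector
\begin{equation}\label{eq:Psi}
\Psi(x)=\sqrt{\mu(x)}\,\frac{\psi(x)}{|\psi(x)|},
\end{equation}
with $\Psi=0$ where $\psi=0$. Independent runs of the chain give exact independent Born samples of $\Psi$. We cannot query its amplitudes, so we cannot evaluate its local energy. For a parameterized wave function we therefore distinguish the true energy of the sampled state from the energy that is measured:
\[
L_T(\theta)=\cL(\Psi_\theta),\qquad \hL_T(\theta)=\EE\,\lE_\theta(X_\tau).
\]

\begin{problem}[VMC without a sampling oracle]\label{prob}
Given samples from $\nu$ and $q$, and query access to $\psi_\theta$, $\lE_\theta$ and their gradients in $\theta\in\mathbb R^d$, find an approximate stationary point of $L_T$ and estimate the energy there.
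\end{problem}

No variational power is lost if the starting point may be chosen. Since $p$ is stationary, the average of $\EE[\lE(X_\tau)\mid X_0=x]$ over $x\sim p$ is $\cL(\psi)$. Hence
\begin{equation}\label{eq:start}
\EE[\lE(X_\tau)\mid X_0=x]\le\cL(\psi)\quad\text{for some $x$ with $\psi(x)\neq0$.}
\end{equation}

\subsection{Gradient estimator}

The usual covariance formula for the gradient relies on equilibrium. We differentiate the law of the trajectory instead. Use the Barker rule, and let $Y_t$, $\alpha_t$ and $A_t\in\{0,1\}$ be the proposal, acceptance probability and acceptance indicator at step $t$. Define
\begin{equation}\label{eq:G}
\begin{gathered}
G=\lE_\theta(X_\tau)\,S+\nabla_\theta\lE_\theta(X_\tau),\\
S=\sum_{t<\tau}(A_t-\alpha_t)\,\nabla_\theta\log|r_\theta(X_t,Y_t)|^2.
\end{gathered}
\end{equation}
Lemma~\ref{lem:smooth} shows that $\EE G=\nabla\hL_T$.

\section{Theoretical results}

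The errors below are expressed through
\[
\omega(t)=2JR\,t+3J\sqrt t,
\]
where \emph{the second term is omitted if $\psi$ has bounded ratios}.

\subsection{The variational principle without mixing}

\begin{theorem}\label{thm:var}
Let $\psi\ne0$ be any wave function, $T\ge1$ an integer, $\Lambda\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta-\nu\{d\nu/dp>e^\Lambda\}$,
\[
\frac1T\sum_{t=0}^{T-1}\lE(X_t)\ \ge\ E_0-\omega\Big(\frac{\Lambda+\log(e/\delta)}{T}\Big).
\]
\end{theorem}

We prove this in \ref{app:var}. The distance from equilibrium enters only through the logarithm $\Lambda$. On $N$ qubits with $s$-bit amplitudes, any starting point with $\psi(x)\ne0$ has $\Lambda=O(N+s)$. For a spin model with $O(N)$ bounded local terms, ratios bounded by a constant and $\Lambda=O(N)$, the error per site is $O(N/T)$. So $O(1/\epsilon)$ sweeps give error $\epsilon$ per site, for any system size and also at a critical point or in a glass.

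Compatibility cannot be dropped. Take one qubit with $H=-\sigma^x$ and $\psi=(1,2)$. A chain that never proposes a flip can report $-2$ forever, while $E_0=-1$.

Now consider $N$ electrons with nuclei of total charge $Z\ge1$. The Hamiltonian is $K+V$, with $K=-\frac12\Delta$ and $V$ the electron--nucleus and electron--electron Coulomb potential. Wave functions are antisymmetric within each spin species, and $E_0$ and $\cL$ refer to this sector. Obtain $V_\kappa$ by replacing each inverse distance in $V$ by its minimum with $\kappa$. We use Gaussian proposals $y=x+\sqrt h\,\xi$, $\xi\sim\mathcal N(0,I)$, and the local energy
\begin{equation}\label{eq:Eh}
\lE(x)=V_\kappa(x)+\frac1h\,\EE_\xi\Big(1-\re\,[r(x,x+\sqrt h\,\xi)]\Big),\qquad R=2.
\end{equation}
Where $\psi$ is nonzero and $C^2$, the last term tends to $\re(K\psi/\psi)$ as $h\to0$.

\begin{corollary}\label{cor:coulomb}
Let $0<\epsilon\le1$, and choose
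\[
\kappa=\frac{8N^2Z^3}{\epsilon},\qquad h=\frac{\epsilon}{16\kappa^2(NZ+N^2)^2},\qquad T\ge\frac{100(\Lambda+\log(e/\delta))}{h^2\epsilon^2}.
\]
For every antisymmetric $\psi\ne0$, the average of \eqref{eq:Eh} over $T$ steps is at least $E_0-\epsilon$, with the probability given in Theorem~\ref{thm:var}. Moreover $\EE_p\lE\le\cL(\psi)+\epsilon$ whenever $\cL(\psi)\le0$.
\end{corollary}

The lower bound uses no smoothness, moment bound or information on the nodes of $\psi$. The proof is in \ref{app:coulomb}.

The next theorem explains why the variational principle survives.

\begin{theorem}\label{thm:state}
Suppose $\KL(\nu\,\|\,p)\le\Lambda$. For every compatible operator $H$,
\begin{equation}\label{eq:state}
\big|\EE\,\lE(X_\tau)-\langle\Psi,H\Psi\rangle\big|\le\omega\Big(\frac{\Lambda}{4T}\Big).
\end{equation}
If $\psi$ has bounded ratios, then also, for every $\lambda\in\mathbb R$,
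\begin{equation}\label{eq:residual}
\Big|\,\|(H-\lambda)\Psi\|-\Big(\EE\Big|\frac{H\psi}{\psi}(X_\tau)-\lambda\Big|^2\Big)^{1/2}\Big|\le JR\sqrt{\Lambda/T}.
\end{equation}
\end{theorem}

The proof is in \ref{app:var}. Since $\Psi$ does not depend on $H$, one state accounts for all compatible observables measured in a run. By \eqref{eq:residual}, a small measured variance places the measured energy near the spectrum. If $H$ has a unique ground state $\psi_0$ and gap $\gamma$, then \eqref{eq:state} gives
\[
1-|\langle\psi_0,\Psi\rangle|^2\le\frac{\EE\,\lE(X_\tau)-E_0+\omega(\Lambda/4T)}{\gamma}.
\]
A measured energy close to $E_0$ thus implies that the samples and observables are close to those of the ground state, even if $\psi$ is not.

\subsection{Convergence result for VMC}

\begin{algorithm}[ht]
\caption{Variational Monte Carlo without a sampling oracle}\label{alg}
\begin{algorithmic}[1]
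\STATE \textbf{Input:} $\theta_0$, learning rates $\eta_m$, iterations $M$, batch size $n$, mean length $T$.
\FOR{$m=0,\dots,M-1$}
\STATE Run $n$ independent Barker chains for $\psi_{\theta_m}$, each started from $\nu$ and stopped at its own geometric time.
\STATE Let $G_m$ be the average of \eqref{eq:G} over these chains.
\STATE $\theta_{m+1}\gets\theta_m-\eta_mG_m$.
\ENDFOR
\STATE \textbf{Output:} $\theta_m$ for a uniformly random $m\in\{0,\dots,M-1\}$.
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg} under the following bounds. Here and below, $\partial$ is the derivative in $\theta$ along an arbitrary unit vector.

\begin{condition}\label{cond}
The space $\Omega$ is finite, $\psi_\theta$ is $C^2$ in $\theta$, and there are $C>0$ and $\Lambda\ge1$ such that for all $\theta$:
\begin{itemize}
\item (Value bound): $\psi_\theta$ has bounded ratios and $\KL(\nu\,\|\,p_\theta)\le\Lambda$.
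\item (Gradient bound): $|\partial\log r_\theta(x,y)|\le C$ whenever $q(x,y)>0$.
\item (Hessian bound): $|\partial^2\log r_\theta(x,y)|\le C^2$ whenever $q(x,y)>0$.
\end{itemize}
\end{condition}

These bounds are scale-invariant and do not imply rapid mixing. For instance, they hold with polynomial constants for Jastrow wave functions on bounded-degree graphs with couplings $\beta\tanh\theta_{ij}$ for fixed $\beta$. The Born distributions in this family include low-temperature spin glasses.

\begin{theorem}\label{thm:conv}
Under Condition~\ref{cond}, for every $\theta$,
\begin{equation}\label{eq:C1}
|\nabla\hL_T(\theta)-\nabla L_T(\theta)|\le\zeta:=\frac{JRC\Lambda\,(21+\log T)}{\sqrt T}.
\end{equation}
If $\eta_m\le1/(8BC^2T)$ for all $m$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:descent}
\sum_{m<M}\eta_m\,\EE|\nabla L_T(\theta_m)|^2\le 8B+\sum_{m<M}\Big(2\zeta^2\eta_m+\frac{64B^3C^4T^2}{n}\,\eta_m^2\Big).
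\end{equation}
\end{theorem}

The proof is in \ref{app:conv}. The main step is \eqref{eq:C1}. A long trajectory can be very sensitive to $\theta$, and our bound on $\partial\log\mu$ grows like $\sqrt T$. We show that the Dirichlet energy of $\partial\log\mu$ is nevertheless bounded independently of $T$. Substituting parameters into \eqref{eq:descent} solves Problem~\ref{prob}.

\begin{corollary}
Assume Condition~\ref{cond} and $0<\epsilon\le BC$. Take the least integer $T\geq1$ with $\zeta\le\epsilon/3$, and set $n=1$, $\eta_m=\eta=\epsilon^2/(192B^3C^4T^2)$ and $M=\lceil24B/(\eta\epsilon^2)\rceil$. The output $\theta$ of Algorithm~\ref{alg} satisfies
\[
\EE|\nabla L_T(\theta)|\le\epsilon,\qquad |\hL_T(\theta)-L_T(\theta)|\le\frac{JR\Lambda}{2T}.
\]
The expected total number of Markov steps is $O(\Lambda^6(BC/\epsilon)^{10})$, up to logarithmic factors.
\end{corollary}

When the chain does mix, this gives stationarity of the original energy. Let $t_{\rm mix}$ be the time needed to come within total variation distance $1/4$ of $p_\theta$ from every starting point.

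\begin{proposition}\label{prop:mix}
Under Condition~\ref{cond}, if $t_{\rm mix}\le t_*$ for all $\theta$, where $t_*\geq1$, then
\[
|\nabla L_T-\nabla L|\le\zeta+BC\big(4t_*/\sqrt T+40t_*^2/T\big).
\]
\end{proposition}

In practice walkers are not restarted, and the parameters change while they move. The variational bound holds there too, for any optimizer.

\begin{proposition}\label{prop:adaptive}
Assume Condition~\ref{cond} and $p_\theta(x)\ge e^{-\Lambda}$ for all $\theta,x$. Let a walker make Barker steps with parameters $\theta_0,\dots,\theta_{T-1}$, where $\theta_t$ may depend on the entire past and $|\theta_t-\theta_0|\le\rho$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}\lE_{\theta_t}(X_t)\ge E_0-\frac{2JR(\Lambda+\log(e/\delta))}{T}-5JRC\rho .
\]
\end{proposition}

Both propositions are proved in \ref{app:conv}.

\begin{remark}\label{rem:nodes}
Condition~\ref{cond} excludes nodes. For any measurable Ansatz with $\KL(\nu\|p_\theta)\le\Lambda$, one can instead minimize $\EE L_T(\theta+\sigma\xi)$, where $\xi\sim\mathcal N(0,I_d)$. This is the energy of a mixture of sampled states. Run the chain at $\theta+\sigma\xi$ and use $G=\xi\,\lE_{\theta+\sigma\xi}(X_\tau)/\sigma$. Then $\EE|G|^2\le dB^2/\sigma^2$, and $G$ is unbiased for the gradient of $\EE\hL_T(\theta+\sigma\xi)$, whose Hessian has norm at most $2B/\sigma^2$. By \eqref{eq:state}, the gradients of the two averages differ by at most $\omega(\Lambda/4T)/\sigma$. The descent argument of \ref{app:conv} therefore gives an $\epsilon$-stationary point at cost polynomial in $d,B,\Lambda,1/\sigma,1/\epsilon$.
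\end{remark}

\subsection{Wave functions as classical certificates}

The class $\MA$ consists of promise problems whose yes-instances have classical proofs that can be checked in randomized polynomial time. In $\QCMA$ the verifier is quantum.

\begin{problem}[Succinct low-energy state]\label{prob:MA}
The input is a $k$-local Hamiltonian on $N$ qubits with $k$ fixed and terms of polynomial norm, a size bound $s$ in unary, and thresholds with $E_+-E_-\ge1/\mathrm{poly}(N)$. Decide between:
\begin{itemize}
\item Yes: some Boolean circuit of size at most $s$ maps $x$ to rational real and imaginary parts of $\psi(x)$, where $\psi\ne0$ and $\cL(\psi)\le E_-$.
\item No: $E_0\ge E_+$.
\end{itemize}
\end{problem}

\begin{theorem}\label{thm:MA}
Problem~\ref{prob:MA} is in $\MA$. It is $\MA$-complete for sufficiently large constant $k$.
\end{theorem}

The state need not be normalized, efficiently sampleable, or close to an eigenstate. Jiang \cite{Jiang} calls a unit vector $\chi$ with efficiently computable amplitudes a \emph{strong guided state} for a unit ground state $\phi$ if $\overline{\chi(x)}\phi(x)\ge|\phi(x)|^2/\mathrm{poly}(N)$ for all $x$. Conjecture~1 of \cite{Jiang} asserts that the local Hamiltonian problem is $\MA$-complete if yes-instances are promised to have such a state.

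\begin{theorem}\label{thm:QCMA}
Fix an integer $c\ge1$. Consider the local Hamiltonian problem with the promise that each yes-instance has a unit ground state $\phi$ satisfying
\[
|\phi(x)-\chi(x)|\le N^{-c}\chi(x)\quad\text{for all }x,
\]
where $\chi$ is the uniform superposition over an explicit, efficiently decidable set. If this problem is in $\MA$, then $\MA=\QCMA$. In particular, Jiang's conjecture implies $\MA=\QCMA$.
\end{theorem}

Both theorems are proved in \ref{app:complexity}. A classical verifier can thus always certify the variational bound of a trial state. Unless $\MA=\QCMA$, it cannot in general certify the remaining descent to $E_0$, even given exact signs and nearly exact amplitudes.

\section{Conclusion}

We have shown that the variational principle of VMC does not depend on mixing. An unmixed chain changes the state being simulated, but it measures that state correctly, and stochastic gradient descent finds a stationary point of its energy in polynomial time.

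Several questions remain. We prove stationarity, not convergence to the ground state. Theorem~\ref{thm:conv} uses the estimator \eqref{eq:G}; for the usual covariance estimator with persistent walkers we prove only the energy bound of Proposition~\ref{prop:adaptive}. Nodes are covered by the variational bounds, but enter the convergence result only through the smoothing in Remark~\ref{rem:nodes}. Finally, the exponents for optimization and for Coulomb systems are far from practical, and we have not tested \eqref{eq:G} numerically.

\appendix

\section{Proofs of Theorems \ref{thm:var} and \ref{thm:state}}\label{app:var}

Normalize $\|\psi\|=1$. We write arguments as subscripts, and $\iint$ denotes integration against $dx\,q(x,dy)$. For both acceptance rules $p_x\alpha_{xy}$ is symmetric and at least $\frac12\min(p_x,p_y)$. Hence $P$ is self-adjoint on $L^2(p)$, and for real $g$,
\begin{equation}\label{eq:D}
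\begin{aligned}
D(g):=\langle g,(1-P)g\rangle_p&=\frac12\iint p_x\alpha_{xy}(g_x-g_y)^2\\
&\ge\frac14\iint\min(p_x,p_y)(g_x-g_y)^2 .
\end{aligned}
\end{equation}
Both theorems rest on the following lemma.

\begin{lemma}\label{lem:key}
For real $g$ with $\|g\|_{L^2(p)}=1$,
\[
\big|\langle g,\lE g\rangle_p-\langle g\psi,H(g\psi)\rangle\big|\le\omega(D(g)).
\]
In particular, taking $g=1$ gives $\EE_p\lE=\cL(\psi)$.
\end{lemma}

\begin{proof}
The function $c_{xy}=\re(a_{xy}\overline{\psi_x}\psi_y)$ is symmetric, and $|c_{xy}|\le J|\psi_x||\psi_y|$. Pairs with $\psi_x\psi_y=0$ contribute nothing, so we discard them. Write $[r_{xy}]=w_{xy}r_{xy}$ with $w_{xy}\in\{0,1,2\}$. The potential cancels, and the difference to be bounded is $\iint c_{xy}(w_{xy}g_x^2-g_xg_y)$. Swapping $x$ and $y$ preserves the set $\{w=1\}$ and exchanges $\{w=0\}$ with $\{w=2\}$. The difference therefore equals
\begin{equation}\label{eq:identity}
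\frac12\iint_{w=1}c_{xy}(g_x-g_y)^2+2\iint_{w=2}c_{xy}\,g_x(g_x-g_y).
\end{equation}
On $\{w=1\}$ we have $|c_{xy}|\le JR\min(p_x,p_y)$, so by \eqref{eq:D} the first term has modulus at most $2JR\,D(g)$. On $\{w=2\}$ we have $p_y=\min(p_x,p_y)$, and this set is disjoint from its mirror image. By Cauchy--Schwarz the second term has modulus at most
\[
2J\Big(\iint p_xg_x^2\Big)^{1/2}\Big(\iint_{w=2}p_y(g_x-g_y)^2\Big)^{1/2}\le2J\sqrt{2D(g)}\le3J\sqrt{D(g)} .
\]
It vanishes if $\psi$ has bounded ratios.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $s=\Lambda+\log(e/\delta)$. The function $\omega$ is concave, so it lies below its tangent at $s/T$. Write this tangent as $t\mapsto\varepsilon+\Gamma t$, where $\Gamma>0$. Since $\langle g\psi,H(g\psi)\rangle\ge E_0$, Lemma~\ref{lem:key} gives
\[
\langle g,\lE g\rangle_p\ge E_0-\varepsilon-\Gamma D(g)
\]
for real unit $g$. With the bounded function $U=(\lE-E_0+\varepsilon)/\Gamma$, this reads
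\begin{equation}\label{eq:op}
\langle g,Pg\rangle_p\le\langle g,(1+U)g\rangle_p\le\langle g,e^Ug\rangle_p\quad\text{for all real }g\in L^2(p).
\end{equation}
Taking $g$ to be the indicator of $\{U<-1\}$ shows that $U\ge-1$ almost surely under $p$.

The operator $Q=e^{-U/2}Pe^{-U/2}$ is self-adjoint and preserves positivity. By \eqref{eq:op}, $|\langle g,Qg\rangle_p|\le\langle|g|,Q|g|\rangle_p\le\|g\|_{L^2(p)}^2$, so $\|Q\|\le1$. For the chain started from $p$,
\[
\EE\exp\Big(-\sum_{t<T}U(X_t)\Big)=\langle e^{-U/2},Q^{T-1}e^{-U/2}\rangle_p\le\EE_pe^{-U}\le e .
\]
By Markov's inequality, the event $\sum_{t<T}U(X_t)\le-s$ then has probability at most $e^{1-s}$. For the chain started from $\nu$, its probability is at most $e^{\Lambda+1-s}+\nu\{d\nu/dp>e^\Lambda\}$, and $e^{\Lambda+1-s}=\delta$. Outside this event the average of $\lE$ is at least $E_0-\varepsilon-\Gamma s/T=E_0-\omega(s/T)$.
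\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:state}]
The geometric stopping time gives $\mu=(\nu+T\mu P)/(1+T)$, that is,
\begin{equation}\label{eq:balance}
\nu-\mu=T\,\mu(1-P).
\end{equation}
Let $f=d\mu/dp$, and let $\varphi$ be $\log f$ truncated to $[-k,k]$. Integrating $\varphi$ against \eqref{eq:balance} and using reversibility,
\[
\frac T2\iint p_x\alpha_{xy}(f_x-f_y)(\varphi_x-\varphi_y)=\int\varphi\,d\nu-\int\varphi\,d\mu .
\]
The variational formula for relative entropy gives
\[
\int\varphi\,d\nu\le\Lambda+\log\EE_pe^\varphi\le\Lambda+\log(1+e^{-k}).
\]
As $k\to\infty$, $\int\varphi\,d\mu$ tends to $\KL(\mu\|p)\ge0$. On the left, $(f_x-f_y)(\varphi_x-\varphi_y)$ increases to $(f_x-f_y)(\log f_x-\log f_y)$, read as $0$ when $f_x=f_y$. This is at least $4(\sqrt{f_x}-\sqrt{f_y})^2$. Therefore
\begin{equation}\label{eq:dissipation}
D(\sqrt f)\le\frac{\Lambda}{4T}.
\end{equation}
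Since $\Psi=g\psi$ with $g=\sqrt f$, Lemma~\ref{lem:key} proves \eqref{eq:state}.

For \eqref{eq:residual}, note that $(H\Psi-gH\psi)(x)=\int a_{xy}\psi_y(g_y-g_x)\,q(x,dy)$. With bounded ratios, Jensen's inequality, \eqref{eq:D} and \eqref{eq:dissipation} give
\[
\|H\Psi-gH\psi\|^2\le J^2\iint p_y(g_x-g_y)^2\le4J^2R^2D(g)\le J^2R^2\Lambda/T.
\]
The expectation in \eqref{eq:residual} equals $\|g(H-\lambda)\psi\|^2$, and the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor:coulomb}}\label{app:coulomb}

The Gaussian proposal is the kernel of $e^{-hK}$. Thus $H_h=(1-e^{-hK})/h+V_\kappa$ is compatible with $J=1/h$, and its local energy is \eqref{eq:Eh}. Put $W=\kappa(NZ+N^2)$, so that $|V_\kappa|\le W$. The inequalities below are between quadratic forms on the antisymmetric sector.

\begin{lemma}\label{lem:coulomb}
For $\kappa\ge2N$,
\[
E_0-\frac{2N^2Z^2}{\kappa}-4W^2h\ \le\ H_h\ \le\ K+V+\frac{2Z}{\kappa}K .
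\]
\end{lemma}

\begin{proof}
We have $t-\min(t,\kappa)\le t^2/(4\kappa)$. Together with Hardy's inequality $1/(4|x|^2)\le-\Delta$ on $\mathbb R^3$, this gives
\[
-\frac N\kappa K\le V_\kappa-V\le\frac{2Z}\kappa K .
\]
The upper bound follows from $(1-e^{-hK})/h\le K$.

Drop the repulsion and apply the hydrogen bound $-\frac14\Delta-Z/|x|\ge-Z^2$ at each nucleus, weighted by its share of the charge. This gives
\begin{equation}\label{eq:hydrogen}
K/2+V\ge-NZ^2.
\end{equation}
Also $E_0\le0$, as is seen by dilating a smooth trial function. With $s=N/\kappa\le\frac12$,
\[
K+V_\kappa\ge(1-2s)(K+V)+2s(K/2+V)\ge E_0-2N^2Z^2/\kappa .
\]
Let $E_\kappa$ be the bottom of the spectrum of $K+V_\kappa$, so $|E_\kappa|\le W$. For an antisymmetric unit vector $\phi$, the vector $\phi'=(1+hK)^{-1}\phi$ is antisymmetric and has norm at most one. Since $1-e^{-t}\ge t/(1+t)$ for $t\geq0$,
\[
\Big\langle\phi,\frac{1-e^{-hK}}h\phi\Big\rangle\ge\Big\langle\phi,\frac K{1+hK}\phi\Big\rangle=\langle\phi',K\phi'\rangle+\frac{\|\phi-\phi'\|^2}h .
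\]
Replacing $\phi$ by $\phi'$ in $\langle\phi,(V_\kappa-E_\kappa)\phi\rangle$ changes it by at most $4W\|\phi-\phi'\|$. Hence
\[
\langle\phi,(H_h-E_\kappa)\phi\rangle\ge\frac{\|\phi-\phi'\|^2}h-4W\|\phi-\phi'\|\ge-4W^2h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coulomb}]
With the stated parameters, Lemma~\ref{lem:coulomb} gives $H_h\ge E_0-\epsilon/2$ on the antisymmetric sector. Repeat the proof of Theorem~\ref{thm:var} with $E_0-\epsilon/2$ in place of $E_0$, using only functions $g$ that are invariant under permutations of same-spin electrons. For these, $g\psi$ is antisymmetric. This subspace contains $e^{-U/2}$ and the indicator of $\{U<-1\}$, and it is preserved by $P$, by multiplication by $e^{-U/2}$ and by $g\mapsto|g|$. So every step applies. The remaining error is at most $\omega(h^2\epsilon^2/100)=0.04h\epsilon^2+0.3\epsilon\le\epsilon/2$.

If $\cL(\psi)\le0$, then \eqref{eq:hydrogen} bounds the kinetic energy of $\psi$ by $2NZ^2$. Lemmas~\ref{lem:key} and~\ref{lem:coulomb} give $\EE_p\lE\le\cL(\psi)+4NZ^3/\kappa\le\cL(\psi)+\epsilon$.
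\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We assume Condition~\ref{cond} and use the Barker rule. With $z=\log|r|^2$ we have $\alpha=1/(1+e^{-z})$, $|\partial z|\le2C$ and $|\partial^2z|\le2C^2$. From \eqref{eq:local},
\[
|\partial\lE|\le JRC\le BC,\qquad|\partial^2\lE|\le2BC^2 .
\]

\begin{lemma}\label{lem:smooth}
We have $\EE G=\nabla\hL_T$, $\EE|G|^2\le4B^2C^2T$ and $|\partial^2\hL_T|\le8BC^2T$.
\end{lemma}

\begin{proof}
Let $\ell$ be the log-likelihood of a run, including its proposals and acceptance decisions. Only the decisions depend on $\theta$, and
\[
\partial\ell=\sum_{t<\tau}(A_t-\alpha_t)\partial z_t,\qquad
\partial^2\ell=\sum_{t<\tau}\big((A_t-\alpha_t)\partial^2z_t-\alpha_t(1-\alpha_t)(\partial z_t)^2\big).
\]
So $\nabla\ell=S$ and $|\partial^2\ell|\le3C^2\tau$. The terms of $S$ are martingale differences with conditional second moment at most $\alpha_t(1-\alpha_t)\,4C^2\le C^2$. Hence $\EE|S|^2\le C^2T$.

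For each value of $\tau$ the expectation is a finite sum whose first two derivatives grow polynomially in $\tau$, so we may differentiate term by term. This gives $\nabla\hL_T=\EE G$ and
\[
\partial^2\hL_T=\EE\big[\partial^2\lE+2\,\partial\lE\,\partial\ell+\lE\,((\partial\ell)^2+\partial^2\ell)\big].
\]
Thus $|\partial^2\hL_T|\le BC^2(2+2\sqrt T+4T)\le8BC^2T$. Also $\EE|G|^2\le2B^2C^2(T+1)\le4B^2C^2T$.
\end{proof}

The support of $\mu$ is a union of connected components of the proposal graph and does not depend on $\theta$. All sums below are over this support. Define
\[
u_x=\partial\log\mu_x,\qquad F_{xy}=\mu_xP_{xy},\qquad b_{xy}=\partial\log P_{xy}
\]
for $x\ne y$ with $q(x,y)>0$. Then $|b_{xy}|\le2C$ and $\sum_yF_{xy}\le\mu_x$.

\begin{lemma}\label{lem:u}
With $\lambda=1/(2C\sqrt T)$,
\[
\sum_x\mu_xu_x^2\le C^2T,\qquad \sum_x\mu_xe^{\lambda|u_x|}\le3,\qquad \sum_{x\ne y}F_{xy}(u_y-u_x)^2\le16C^2 .
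\]
\end{lemma}

\begin{proof}
We have $u_x=\EE[\partial\ell\mid X_\tau=x]$, so Jensen's inequality gives the first bound. Given the past and the proposal, each term of $\partial\ell$ is centered and lies in an interval of length $2C$. By Hoeffding's lemma,
\[
\EE e^{\pm\lambda\partial\ell}\le\EE e^{\lambda^2C^2\tau/2}=\frac1{1-T(e^{1/(8T)}-1)}\le\frac32 .
\]
Jensen's inequality now gives the second bound.

For any function $\varphi$, equation \eqref{eq:balance} and its derivative at fixed $\varphi$ read
\begin{align*}
\sum_x(\mu_x-\nu_x)\varphi_x&=T\sum_{x\ne y}F_{xy}(\varphi_y-\varphi_x),\\
\sum_x\mu_xu_x\varphi_x&=T\sum_{x\ne y}F_{xy}(u_x+b_{xy})(\varphi_y-\varphi_x).
\end{align*}
Take $\varphi=u^2/2$ in the first and $\varphi=u$ in the second, and subtract the first from the second:
\[
0\le\frac12\sum_x(\mu_x+\nu_x)u_x^2=T\sum_{x\ne y}F_{xy}\Big(b_{xy}(u_y-u_x)-\frac12(u_y-u_x)^2\Big).
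\]
Let $I$ be the third sum in the lemma. By Cauchy--Schwarz, $I/2\le2C\sqrt I$, so $I\le16C^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
For each edge $e=\{x,y\}$ of the proposal graph, label the endpoints so that $F_{xy}\ge F_{yx}$ at the given $\theta$. Keep this labeling when differentiating. Put
\[
s_e=\sqrt{F_{xy}}-\sqrt{F_{yx}},\qquad k_e=\re\big(a_{xy}r_{xy}+a_{xy}/\overline{r_{xy}}\big).
\]
With $g=\sqrt{\mu/p}$ we have $s_e^2=q(x,y)\frac{p_xp_y}{p_x+p_y}(g_x-g_y)^2$, while $k_e=c_{xy}(1/p_x+1/p_y)$. So \eqref{eq:identity} and \eqref{eq:dissipation} become
\[
\hL_T-L_T=\sum_ek_es_e^2,\qquad D:=\sum_es_e^2\le\frac\Lambda{4T}.
\]
Here $|k_e|\le2JR$ and $|\partial k_e|\le2JRC$. Moreover,
\[
2\,\partial s_e=s_eu_x+\sqrt{F_{yx}}\,(u_x-u_y)+\sqrt{F_{xy}}\,b_{xy}-\sqrt{F_{yx}}\,b_{yx}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:u},
\[
\sum_e2s_e|\partial s_e|\le\sum_es_e^2|u_x|+(4C+2C+2C)\sqrt D .
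\]
For the remaining sum we use $\lambda|u|\le\log T+e^{\lambda|u|}/T$ and $s_e^2\le F_{xy}$. With Lemma~\ref{lem:u} these give
\[
\sum_es_e^2|u_x|\le2C\sqrt T\,(D\log T+3/T).
\]
Combining the estimates,
\begin{align*}
|\partial(\hL_T-L_T)|&\le2JRC\Big(D+2\sqrt T\,D\log T+\frac6{\sqrt T}+8\sqrt D\Big)\\
&\le\frac{JRC}{\sqrt T}\Big(\frac\Lambda2+\Lambda\log T+12+8\sqrt\Lambda\Big)\le\zeta .
\end{align*}
This proves \eqref{eq:C1}.

By Taylor's theorem, Lemma~\ref{lem:smooth} and $\eta_m\le1/(8BC^2T)$,
\[
\EE\hL_T(\theta_{m+1})\le\EE\hL_T(\theta_m)-\frac{\eta_m}2\EE|\nabla\hL_T(\theta_m)|^2+\frac{16B^3C^4T^2}n\eta_m^2 .
\]
Sum over $m$, and use $|\hL_T|\le B$ and $|\nabla L_T|^2\le2|\nabla\hL_T|^2+2\zeta^2$, to obtain \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Write $\osc=\max-\min$. For any $\varphi$ we have $\osc(P^{t_{\rm mix}}\varphi)\le\frac12\osc\varphi$, and telescoping gives $\osc\varphi\le2t_*\osc((1-P)\varphi)$. Let $\varphi$ solve $(1-P)\varphi=\lE-L$ and vanish at a fixed configuration. The solution is unique and differentiable in $\theta$, and $\osc\varphi\le4Bt_*$. Differentiating,
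\[
(1-P)\partial\varphi=\partial\lE-\partial L+(\partial P)\varphi,\qquad|(\partial P)\varphi|\le2C\osc\varphi .
\]
Hence $\osc\partial\varphi\le2t_*(2BC+16BCt_*)\le40BCt_*^2$. By \eqref{eq:balance}, $\hL_T-L=T^{-1}\sum_x(\nu_x-\mu_x)\varphi_x$. Therefore
\[
|\partial(\hL_T-L)|\le\frac1T\Big(\osc\partial\varphi+\sum_x\mu_x|u_x||\varphi_x|\Big)\le\frac{40BCt_*^2+4BCt_*\sqrt T}T .
\]
Add \eqref{eq:C1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adaptive}]
Condition on $\theta_0$ and $X_0$. Compare with the process in which this walker makes its acceptance decisions with $\theta_0$ and all other rules are unchanged. Both $\log\alpha$ and $\log(1-\alpha)$ are $1$-Lipschitz in $z$, so the likelihood ratio of the two processes is at most $e^{2C\rho T}$. In the second process the walker is a Markov chain for $\psi_{\theta_0}$. Apply Theorem~\ref{thm:var} to it with $\delta e^{-2C\rho T}$ in place of $\delta$, which costs an extra $4JRC\rho$. Finally, $|\lE_{\theta_t}-\lE_{\theta_0}|\le JRC\rho$.
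\end{proof}

\section{Proofs of the complexity results}\label{app:complexity}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
For a cubic graph on $N$ vertices, let $f(x)$ be the fraction of edges cut by $x\in\{0,1\}^N$. It is NP-hard to approximate $\max f$ within some absolute additive constant \cite{BK}. Add a qubit $z$ with Pauli matrices $\sigma^x,\sigma^y$, and set
\[
\psi_\theta(x,z)=e^{\beta Nf(x)/2+i\theta z},\qquad H=-f(x)\,\sigma^x-\sigma^y .
\]
With single-bit proposals, uniform $\nu$ and constant $\beta$, Condition~\ref{cond} holds as stated. Let $\bar f=\EE_pf$. Then $L(\theta)=-\bar f\cos\theta-\sin\theta$. If $|L'(\theta)|\le\epsilon\le1/3$, then $|\sin\theta|\ge1/2$, and so $|\cot\theta-\bar f|\le2\epsilon$. The entropy of $x$ is at most $N\log2$, so
\[
\beta N\max f\le\log\sum_xe^{\beta Nf(x)}\le\beta N\bar f+N\log2 .
\]
Thus $\cot\theta$ approximates $\max f$ within $2\epsilon+(\log2)/\beta$.
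\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MA}]
Let $q$ flip a uniformly random set of at most $k$ bits, and take $R=2$. Then $H$ is compatible, with $J$ and $B$ polynomial. The witness is a circuit for $\psi$ and one configuration $x$ with $\psi(x)\ne0$. Nonzero amplitudes have modulus between $2^{-O(s)}$ and $2^{O(s)}$. So for any witness, $\nu=\delta_x$ satisfies $\KL(\nu\|p)\le\Lambda=O(N+s)$.

Put $\epsilon=E_+-E_-$, and choose a polynomial $T$ with $\omega(\Lambda/4T)\le\epsilon/3$, keeping both terms of $\omega$. By Hoeffding's inequality, $O(1+B^2/\epsilon^2)$ independent runs from $x$ estimate $\EE\lE(X_\tau)$ within $\epsilon/4$ with probability $0.9$. The verifier accepts if the estimate is at most $E_-+\epsilon/3$.

In a yes-instance, \eqref{eq:start} provides $x$ with $\EE\lE(X_\tau)\le E_-$. In a no-instance, Theorem~\ref{thm:state} gives $\EE\lE(X_\tau)\ge E_-+2\epsilon/3$ for every witness. Truncating $\tau$ at a polynomial and rounding the coin biases changes the outcome with exponentially small probability. This proves containment. The $\MA$-hard instances in \cite{Jiang}, where $\psi$ is an exact ground state, are instances of Problem~\ref{prob:MA}.
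\end{proof}

For Theorem~\ref{thm:QCMA} we use two published results. First, every problem in $\QCMA$ has a verifier made of Hadamard, Toffoli and NOT gates, with completeness $1$ and soundness $1/2$ \cite{JKNN}. Second, we use Kitaev's construction \cite{KSV,Aharonov}. To a circuit of $M$ gates on at most three qubits each, with a fixed product input, it assigns a positive semidefinite local Hamiltonian with an $M$-qubit unary clock. For some $\lambda=1/\mathrm{poly}(M)\le1$:
\begin{itemize}
\item if the circuit accepts with certainty, its history state has energy zero;
\item if it accepts with probability at most $1/2$, the Hamiltonian is at least $\lambda$;
\item without the output term, the history state spans the kernel and the gap is at least $\lambda$.
\end{itemize}
The following lemma makes the history state flat.

\begin{lemma}\label{lem:flat}
Let $U$ be a circuit of Hadamard, Toffoli and NOT gates acting on the zero state. From $U$ and a polynomially long string $\varsigma$ one can efficiently construct a circuit $U_\varsigma$ on $w$ qubits, with input $|+\rangle^{\otimes w}$ and gates on at most three qubits. For every $\varsigma$ it has the same acceptance probability as $U$. For some $\varsigma$, every amplitude of every intermediate state has modulus at most $8\sqrt w\,2^{-w/2}$.
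\end{lemma}

\begin{proof}
Write $U=U_m\cdots U_1$ on $l$ qubits, and pad so that $l\ge m$ is large. Set $w=l^3$. The string $\varsigma$ lists polynomials $h_1,\dots,h_m$ of degree less than $2w$ over $\mathbb F_{2^l}$. Let $x^{(j)}$ be $x$ with the bits on which $U_j$ acts set to zero. Let $D_j$ be the diagonal operator whose sign $D_j(x)$ is given by the first bit of $h_j(x^{(j)})$. It commutes with $U_j$.

We implement $D_j$ one monomial at a time: compute the monomial by repeated squaring, apply a Pauli $Z$ gate, and uncompute. This takes $O(l^2\log w)$ reusable ancillas, which fit among the $w$ qubits. Every gate used is a signed permutation. Now apply, from left to right,
\[
D_1,\ U_1,\quad D_2,\ D_1,\ U_2,\quad D_3,\ D_2,\ U_3,\quad\dots,\quad D_m,\ D_{m-1},\ U_m .
\]
The state after $U_j$ is $D_jU_j\cdots U_1|0\rangle$, so the acceptance probability is unchanged. Obtain $U_\varsigma$ by conjugating the input, each gate and the final measurement by Hadamards on all $w$ qubits.

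Choose the $h_j$ independently and uniformly, and consider the states before conjugation. During the first application of $D_1$ the state is a signed basis vector, whose Hadamard transform is flat. At every later time some mask $D_j$ is fully in place. The state then has the form $\sum_xD_j(x)v_x|\pi(x)\rangle$, where the real unit vector $v$ and the injection $\pi$ do not depend on $h_j$.

Condition on the other masks and group the terms by $x^{(j)}$, with at most eight in each group. An amplitude of the Hadamard transform, multiplied by $2^{w/2}$, is then $\sum_i\sigma_i\beta_i$, where $\sum_i\beta_i^2\le8$ and the signs $\sigma_i$ are uniform and $2w$-wise independent. By Khintchine's inequality its $2w$-th moment is at most $(2w-1)!!\,8^w\le(8w)^w$. So it exceeds $8\sqrt w$ in modulus with probability at most $8^{-w}$. A union bound over the $2^w$ amplitudes and polynomially many times completes the proof.
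\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:QCMA}]
We give an $\MA$ protocol for a problem in $\QCMA$. The prover sends a $\QCMA$ witness, which is hard-wired into the verifier circuit $U$, and a string $\varsigma$. Let $U_\varsigma$ have $M$ gates, Kitaev Hamiltonian $H_1$ and normalized history state $\phi_1$. Let $H_0$ be the Kitaev Hamiltonian, without output term, of $M$ identity gates on $|+\rangle^{\otimes w}$, with history state $\phi_0$. Add one qubit, so that $N=w+M+1$. With $\delta=1/(9wN^c)$, define
\[
H=|+\rangle\langle+|\otimes H_0+|-\rangle\langle-|\otimes H_1+Q^\dagger Q,\qquad Q=\big(\delta\langle+|-\langle-|\big)\otimes\Pi,
\]
where $\Pi$ projects the first clock qubit onto $0$. On legal clock states, $\Pi$ selects time zero. The state $\chi=|+\rangle\otimes\phi_0$ is the uniform superposition of all strings with a legal clock.

In a yes-instance, the prover sends a witness accepted with certainty and the string from Lemma~\ref{lem:flat}. Since $\Pi\phi_0=\Pi\phi_1$, the vector
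\[
\phi=\frac{\chi+\delta\,|-\rangle\otimes\phi_1}{\sqrt{1+\delta^2}}
\]
has energy zero, and it is a ground state because $H\ge0$. By flatness,
\[
|\phi(x)-\chi(x)|\le(8\delta\sqrt w+\delta^2)\chi(x)\le N^{-c}\chi(x).
\]
In particular $0\le\phi\le2\chi$, so $\chi$ is a strong guided state for $\phi$.

In a no-instance, $H_1\ge\lambda$ whatever the prover sends. The first two terms of $H$ then have kernel spanned by $\chi$ and gap at least $\lambda$. Let $\phi$ be a unit vector of energy $E\le\lambda/2$. Its component orthogonal to $\chi$ has norm at most $\sqrt{E/\lambda}$. Since $\|Q\chi\|=\delta/\sqrt{M+1}$ and $\|Q\|\le2$,
\[
\sqrt E\ge\|Q\phi\|\ge\frac\delta{\sqrt{2(M+1)}}-2\sqrt{E/\lambda}.
\]
Hence $E_0\ge\lambda\delta^2/(18(M+1))$, which is inverse polynomial.

The verifier constructs $H$ and runs the assumed $\MA$ protocol on it, with the proof for that protocol appended to the prover's message. This shows $\QCMA\subseteq\MA$, and the reverse inclusion is immediate.
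\end{proof}

\end{document}
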